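\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\newcommand{\MM}{{\rm MM}}
\newcommand{\tO}{\widetilde O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cS}{\mathcal S}

\begin{document}
\title{Seeded sparse canonical correlation analysis: Rate-optimal estimation of multiple canonical vectors from few Lasso regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse canonical correlation analysis (CCA) can be carried out with one Lasso regression for each variable of the smaller data set. This is slow when both sets are large. We show that far fewer regressions suffice. Consider $n$ Gaussian observations of two vectors of dimensions $d\le p$ with unknown, well-conditioned covariance matrices. A fixed number of leading canonical pairs are $s$-sparse. Their correlations are of order $\lambda$ and exceed the remaining ones by a constant factor, and the remaining canonical vectors are arbitrary. Logarithmic factors are omitted from the following conditions and costs.

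If $n\lambda^2\gtrsim s^2$, then $1+sd/(n\lambda^2)$ regressions attain the minimax rate. No procedure that links the two sets only through Lasso fits, with penalty above an explicit multiple of the noise level, can use fewer. If in addition the squared canonical correlations sum to $O(\lambda^2)$, the minimax rate is attained with $np+pd/\lambda^2$ expected operations, whereas forming the sample cross-covariance matrix takes $npd$. For constant $\lambda$, fast matrix multiplication lowers this cost to $np+p^2n^{-0.62}$, which is linear in the size of the data once $n\ge p^{0.62}$. Finally, when sparsity is assumed only for the larger set, $d$ regressions attain the minimax rate as soon as $n\lambda^2\gtrsim s\sqrt d+d$.
\end{abstract}

\section{Introduction}

Canonical correlation analysis (CCA) \cite{hotelling} describes the dependence between two random vectors $x\in\RR^p$ and $y\in\RR^d$ through their most correlated linear combinations. In genomics and imaging both dimensions may far exceed the sample size $n$, and the canonical vectors are then assumed to be sparse. At this scale even the sample cross-covariance matrix is expensive: it has $pd$ entries and takes $npd$ operations to form, while the data consist of only $n(p+d)$ numbers.

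Wang and Zhou \cite{wz} proposed eigenvector-based sparse CCA (E-CCA), which fits $d$ Lasso regressions in parallel and obtains several canonical pairs from one small eigenproblem. It is fast when $d$ is small. They left open the \emph{balanced} case, in which both dimensions are large and the regressions become too many. They suggested reducing $y$ by principal components, and noted that this remedy has no theory. Two questions follow. How many regressions does sparse CCA need? And can a statistically optimal estimator cost less than the cross-covariance matrix?

In this work we answer the first question within a broad class of Lasso procedures, and the second in the affirmative. We use the Gaussian model of \cite{gmrz}: the covariance matrices are unknown and well conditioned, and a fixed number of leading pairs are $s$-sparse, with correlations of order $\lambda$ and a constant relative gap below them. Our method, \emph{seeded sparse CCA}, rests on a global convergence result. A response $v^\top y$ whose covariance with a leading canonical variable is just above the noise level of the Lasso can be amplified to a rate-optimal estimate, whatever the non-leading canonical vectors are. We call such a $v$ a seed. The problem thus reduces to finding a short list that contains a seed.

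Up to logarithmic factors, we obtain the following.
\begin{itemize}
\item If $n\lambda^2\gtrsim s^2$, a random list of length $1+sd/(n\lambda^2)$ suffices (Theorem \ref{thm:random}). This is optimal among the Lasso procedures of Definition \ref{def:proc}, which allow any unsupervised dimension reduction (Theorem \ref{thm:lower}).
\item If also the squared canonical correlations sum to $O(\lambda^2)$, the list can be cheaply screened to a few entries (Theorem \ref{thm:screen}). For constant $\lambda$ and $n\ge p^{0.62}$, fast matrix multiplication then gives nearly linear time, at every sparsity up to $\sqrt n$.
\item If the canonical vectors of $y$ are not sparse, a supervised list of length $d$ works once $n\lambda^2\gtrsim s\sqrt d+d$ (Theorem \ref{thm:unbal}). The guarantees in \cite{wz,dt,gmz} need at least $sd$.
\end{itemize}

Section \ref{sec:prelim} reviews classical CCA, sparse CCA and related fast algorithms. Section \ref{sec:method} gives the method and its theoretical properties. Section \ref{sec:disc} discusses the limits of the results, and Section \ref{sec:proofs} contains the proofs.

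\section{Preliminaries}\label{sec:prelim}

\subsection{Classical canonical correlation analysis}

Let $x$ and $y$ have mean zero and covariance blocks $\Sigma_{xx},\Sigma_{xy},\Sigma_{yy}$, with $d\le p$ and $p\ge3$. We equip $\RR^p$ with the inner product $\langle u,u'\rangle=u^\top\Sigma_{xx}u'$, and $\RR^d$ with that of $\Sigma_{yy}$. Both norms are written $\|\cdot\|$, and $\|\cdot\|_2$ is the Euclidean or spectral norm.

The canonical correlations are $\rho_1\ge\dots\ge\rho_d$, and $\rho_{d+1}=0$. The canonical vectors $a_l\in\RR^d$ and $b_l\in\RR^p$ are orthonormal in these inner products. For a scale $\lambda\in(0,1]$, define the regression operators
\[
R_x=\lambda^{-1}\Sigma_{xx}^{-1}\Sigma_{xy},\qquad R_y=\lambda^{-1}\Sigma_{yy}^{-1}\Sigma_{yx}.
\]
They are adjoint, with $R_xa_l=(\rho_l/\lambda)b_l$ and $R_yb_l=(\rho_l/\lambda)a_l$.

Our targets are $A=(a_1,\dots,a_K)$ and $B=(b_1,\dots,b_K)$, with column spaces $\cA$ and $\cB$. In either space, $P$ is the orthogonal projection onto the target space and $Q=I-P$. Thus $R_xP=PR_x$ and $R_yP=PR_y$. The observations are the rows of $X\in\RR^{n\times p}$ and $Y\in\RR^{n\times d}$.

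\subsection{Sparse canonical correlation analysis}

Early methods such as \cite{witten} alternate between the two vectors and treat the covariance matrices as diagonal. Alternating Lasso regressions, which avoid this simplification, are studied in \cite{mz}.

Gao, Ma, Ren and Zhou \cite{gmrz} determined the statistical limit. If $B$ and $A$ have $s$ and $t$ nonzero rows and $K$ is fixed, then under mild side conditions the minimax risk for the loss $\|\hat B\hat A^\top-BA^\top\|_F^2$ is of order
\begin{equation}\label{eq:minimax}
\{s\log(ep/s)+t\log(ed/t)\}/(n\lambda^2).
\end{equation}
Their estimator uses exhaustive search. Gao, Ma and Zhou \cite{gmz} reached the optimal rate by convex programming when $\rho_{K+1}=0$ and $n\lambda^2\gtrsim st\log p$. They also gave planted clique evidence, for $s=t$, that a condition of this kind is needed. Gao and Ma \cite{gm} allow $\rho_{K+1}>0$, with an initialization of cubic cost. The regression approach was developed further in \cite{dt} for small $d$, and in \cite{eccar} for the balanced case. Table \ref{tab} compares the balanced results.

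\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Non-leading pairs & Squared error & Operations\\
\midrule
Gao and Ma \cite{gm} & arbitrary & $s/n$ & $np^2+p^3$\\
Wu et al.\ \cite{eccar} & absent & $s^2/n$ & $np^2$\\
Theorem \ref{thm:random} & arbitrary & $s/n$ & $np+sp^2$\\
Theorem \ref{thm:screen} & $\sum_l\rho_l^2=O(1)$ & $s/n$ & $np+p^2$\\
Theorem \ref{thm:screen}, fast multiplication & $\sum_l\rho_l^2=O(1)$ & $s/n$ & $np+p^2n^{-0.62}$\\
\bottomrule
\end{tabular}
\caption{The case $d=p$, $t=s$ and $n\gtrsim s^2$, with constant correlations and gap. Logarithmic factors and the iteration counts of the earlier methods are omitted.}\label{tab}
\end{table}

\subsection{Other related methods}

With $s=1$ and identity covariances, sparse CCA is the Gaussian form of the \emph{light bulb problem} of finding one correlated pair of variables. Valiant \cite{valiant} solved that problem in time $O(p^{1.62})$ by summing variables in groups and applying fast matrix multiplication; see \cite{kkk} for an improvement. Pensia \cite{pensia} used this technique in robust sparse estimation, at the price of polynomial factors in the sparsity, and \cite{ip} gives further fast algorithms for sparse principal components. Our screening step combines Valiant's grouping with the multiscale subsampling of Indyk and Woodruff \cite{iw}, so that no power of $s$ enters its cost.

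For the leading sparse principal component, Kumar, Sarkar, Tian and Zhang \cite{kstz} showed that a weak start survives generous truncation when each iteration uses fresh data. They restart from all $p$ coordinates, at cost $np^2$. We borrow their principle. In CCA, however, every iteration must also invert an unknown covariance matrix without erasing the weak signal. We achieve this by correcting the Lasso through thresholded residuals, in the spirit of the push algorithm of \cite{acl}. Our supervised list ranks variables by a norm, as in diagonal thresholding \cite{jl}.

\section{Seeded sparse canonical correlation analysis}\label{sec:method}

\subsection{Methodology}

The inputs are the data, $s$, $\lambda$, $K$, and the constants $M,\gamma$ of Section \ref{sec:theory}. The letters $C$ and $c$ denote large and small positive constants that depend only on $M,\gamma,K$ and may change from line to line. Put
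\[
N=n\lambda^2,\qquad \epsilon=(s\log p/N)^{1/2},\qquad J=\lceil C\log(1/\epsilon)\rceil,\qquad \ell=1+\lfloor\log_2s\rfloor .
\]
Observations are \emph{fresh} if they have not been used before. A \emph{block of weight} $\iota$ consists of $\lfloor cn/\iota^2\rfloor$ fresh observations, and the weight is one unless stated otherwise. Each weight is used a bounded number of times, so $n$ observations suffice. Coordinatewise soft thresholding at level $\tau$ is written $\cS_\tau$.

\emph{The corrected Lasso.} Given $v\in\RR^d$ and a block of size $n'$, set $\tau=C_\tau(\log p/n')^{1/2}$. Split the block into batches $l=0,\dots,J$ of sizes $\lfloor n'/\{2(l+1)^2\}\rfloor$, with sample covariance matrices $\hat\Sigma^{(l)}$. Compute
\begin{align}
z_0&=\operatorname*{argmin}_z\ \tfrac12z^\top\hat\Sigma^{(0)}_{xx}z-z^\top\hat\Sigma^{(0)}_{xy}v+\tau\|z\|_1,\label{eq:lasso}\\
r_1&=\cS_{4\tau}\big(\hat\Sigma^{(1)}_{xy}v-\hat\Sigma^{(1)}_{xx}z_0\big),\nonumber\\
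r_l&=\cS_{l\tau\|r_{l-1}\|_2}\big(r_{l-1}-M^{-1}\hat\Sigma^{(l)}_{xx}r_{l-1}\big),\qquad 2\le l\le J,\nonumber
\end{align}
and return $\hat R_x(v)=\lambda^{-1}(z_0+M^{-1}\sum_{l=1}^{J-1}r_l)$. Here \eqref{eq:lasso} is the ordinary Lasso of $v^\top y$ on $x$. The regression vector of this response need not be sparse, so $z_0$ may be far from it. The correction makes the component in $\cB$ accurate nevertheless.

In the \emph{two-sided version} of the method, $\hat R_y$ is defined symmetrically. In the \emph{one-sided version}, $\lambda\hat R_y(u)$ is the least squares coefficient of $u^\top x$ on $y$.

\emph{Cycles.} Let $\cU$ be the span of the directions found so far. Let $\hat\Pi$ be the projection onto $\cU$ in the sample inner product of a block. A \emph{cycle of weight} $\iota$ uses three blocks of that weight, fixes zero, and maps
\[
u\ \longmapsto\ \|u\|_2\,(I-\hat\Pi)\hat R_x\big(\hat R_y(u/\|u\|_2)\big).
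\]

\begin{algorithm}[ht]
\caption{Seeded sparse CCA}\label{alg}
\begin{enumerate}
\item Set $\cU=\{0\}$. For $k=1,\dots,K$, carry out Steps 2--4.
\item Draw a new list of Euclidean unit vectors $v\in\RR^d$. For each of them, start a run at $u_0=(I-\hat\Pi)\hat R_x(v)$.
\item Apply cycles of weights $1,\dots,J$ to all runs in parallel. The runs share their blocks, here and in Step 2.
\item Keep the run of largest Euclidean norm and apply cycles of weights $J,\dots,1$. Scale the result to a Euclidean unit vector $u^{(k)}$ and add it to $\cU$.
\item Compute $v^{(k)}=\hat R_y(u^{(k)})$. On one more block, apply classical CCA to the $K$ variables $u^{(k)\top}x$ and the $K$ variables $v^{(k)\top}y$. Return the canonical vectors, in the original coordinates, as $\hat B$ and $\hat A$.
\end{enumerate}
\end{algorithm}

\emph{The lists.} For $s\le g\le q$, the \emph{sketch} $\cW(q,g)\subset\RR^q$ is drawn as follows. For each of the $\ell$ powers of two $\sigma\le s$, draw $\lceil C(q/g)\log p\rceil$ independent vectors. Their entries are independent, equal to $\pm(\sigma/g)^{1/2}$ with probability $g/(2\sigma q)$ each, and zero otherwise. Discard the vectors that vanish or have Euclidean norm above $2$. We use three lists, whose entries are normalized before Step 2.

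\begin{itemize}
\item The \emph{random list} is $\cW(d,g)$ with $g=\min\{d,\,cN/(s\ell\log p)\}$.

\item The \emph{screened list} uses $g_0=c\ell^{-1}(N/\log p)^{1/2}$. If $g_0>d$, it is $\cW(d,d)$. Otherwise, apply independent sketches $\cW(p,g_0)$ and $\cW(d,g_0)$ to one block, and multiply the two reduced data matrices. Keep $w\in\cW(d,g_0)$ if $|w'^\top\hat\Sigma_{xy}w|\ge2\tau_0$ for some $w'\in\cW(p,g_0)$, where $\tau_0=C(\log p/n)^{1/2}$.

\item The \emph{supervised list} starts from $S=\emptyset$ and repeats the following stage a constant number $H$ of times.
\begin{enumerate}
\item For each $j\notin S$, regress $x_j$ on $x_S$ by least squares on one block. On a second block, regress the resulting residual variable on $y$, which gives $v_j\in\RR^d$. Obtain an independent copy $v_j'$ from two more blocks.
\item Add to $S$ the $\lfloor cN\rfloor$ indices with the largest $\|v_j\|_2$, or all indices if fewer remain.
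\item Give each remaining $j$ the weight $\pi_j=v_j^\top v_j'$ if this is at least $c_0\lambda^2/(2s)$, and zero otherwise. Unless all weights vanish, sample $\lceil Cd\log p\rceil$ indices independently in proportion to $\pi_j$ and list their $v_j$.
\end{enumerate}
At the end, also list the $K$ leading sample canonical vectors of $y$ against $x_S$, computed on one more block.
\end{itemize}

\subsection{Theoretical properties}\label{sec:theory}

Fix $M\ge2$, $\gamma\in(0,1)$ and $K\le d$. The notation $\tO$ hides powers of $\log p$, and \emph{with high probability} means with probability at least $1-Cp^{-10}$.

\begin{assumption}\label{as:cov}
The observations are independent centered Gaussian copies of $(x,y)$, and $n\le p^M$. The eigenvalues of $\Sigma_{xx}$ and $\Sigma_{yy}$ lie in $[1/M,M]$.
\end{assumption}

The bound on $n$ serves only to express all logarithms through $\log p$.

\begin{assumption}\label{as:gap}
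$M\lambda\ge\rho_1\ge\rho_K\ge\lambda$ and $\rho_{K+1}\le(1-\gamma)\lambda$.
\end{assumption}

The leading correlations may be tied, and $\Sigma_{xy}$ may have full rank.

\begin{assumption}\label{as:sparse}
{\rm(a)} $B$ has at most $s$ nonzero rows. {\rm(b)} $A$ has at most $s$ nonzero rows, and $s\le d$.
\end{assumption}

Nothing is required of the other canonical vectors. In particular, the regression of a coordinate of $y$ on $x$ may be dense, unlike in \cite{wz,dt}.

\begin{definition}
Let $b\in\cB$ with $\|b\|=1$. A Euclidean unit vector $v$ is a \emph{seed} for $b$ if $|b^\top\Sigma_{xy}v|\ge C_*(s\log p/n)^{1/2}$, where $C_*$ is a sufficiently large constant.
\end{definition}

\begin{proposition}\label{prop}
Suppose Assumptions \ref{as:cov}, \ref{as:gap} and \ref{as:sparse}(a) hold and $N\ge Cs\log p$. For the two-sided version, suppose Assumption \ref{as:sparse}(b) and put $\bar\epsilon=\epsilon$. For the one-sided version, suppose $N\ge Cd\log^2(ed)$ and put $\bar\epsilon^2=\epsilon^2+d/N$. Suppose each list has at most $Cp^2$ entries and, for each fixed unit $b\in\cB$, contains a seed for $b$ with high probability. Then, with probability at least $1-C/p$,
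\[
\|\hat B\hat A^\top-BA^\top\|_F\le C\bar\epsilon,
\]
and every unit vector in the column space of $\hat B$ is within $C\epsilon$ of $\cB$. If $k\le K$ and $\rho_k$ differs from all other $\rho_l$ by at least $\gamma\lambda$, then also $\|\hat a_k-a_k\|_2+\|\hat b_k-b_k\|_2\le C\bar\epsilon$, up to a common sign.
\end{proposition}

We count arithmetic operations and random draws at unit cost. By partition into square blocks, the product of an $i\times j$ and a $j\times k$ matrix costs a constant times
\[
\MM(i,j,k)=ijk/\min(i,j,k)^{3-\omega}.
\]
Here $\omega=3$ for ordinary multiplication, and $\omega=2.38$ is admissible by \cite{cw}.

\begin{theorem}\label{thm:random}
Suppose Assumptions \ref{as:cov}--\ref{as:sparse} hold and
\begin{equation}\label{eq:size}
n\lambda^2\ge Cs^2\log^2(es)\log p .
\end{equation}
With probability at least $1-C/p$, the two-sided version with the random list satisfies
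\begin{equation}\label{eq:rate}
\|\hat B\hat A^\top-BA^\top\|_F^2\le C\,\frac{s\log p}{n\lambda^2}.
\end{equation}
With $m=\lceil sd/(n\lambda^2)\rceil$, it uses $\tO(m)$ Lasso regressions in $O(\log p)$ parallel rounds, and $\tO(\MM(p,n,m))$ operations.
\end{theorem}

For $s\le p^{1-c}$, the bound \eqref{eq:rate} is the minimax rate \eqref{eq:minimax}. Condition \eqref{eq:size} is that of \cite{gmz} up to the factor $\log^2(es)$. Screening replaces $m$ by the effective rank $r_*=\lambda^{-2}\sum_l\rho_l^2$, which is bounded in the model $\rho_{K+1}=0$ of \cite{gmz,eccar}.

\begin{theorem}\label{thm:screen}
Under the conditions of Theorem \ref{thm:random}, the two-sided version with the screened list satisfies \eqref{eq:rate} with probability at least $1-C/p$. In expectation it uses $\tO(r_*)$ Lasso regressions and
\[
\tO\Big(r_*np+\MM\big(\lceil p/\sqrt N\rceil,\,n,\,\lceil d/\sqrt N\rceil\big)\Big)
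\]
operations. With ordinary multiplication this is $\tO(r_*np+pd/\lambda^2)$.
\end{theorem}

\begin{corollary}\label{cor}
Suppose the conditions of Theorem \ref{thm:random} hold, $\lambda$ is bounded below by a constant, and fast multiplication is used.
\begin{enumerate}
\item[\rm(i)] If $r_*=O(1)$, then \eqref{eq:rate} is attained with $\tO(np+p^2n^{-0.62})$ expected operations. This is $\tO(np)$ for $n\ge p^{0.62}$.
\item[\rm(ii)] For arbitrary $r_*$ and $n\le p$, it is attained with $\tO(p^2n^{-0.12}+p^{1.38}n^{0.81})$ operations. This is subquadratic in $p$ for $p^c\le n\le p^{3/4}$.
\end{enumerate}
\end{corollary}

Next we show that $m$ cannot be lowered if the regressions are the only link between the two data sets. Recall that zero minimizes $\frac12\|r-Xz\|_2^2+\mu\|z\|_1$ exactly when $\|X^\top r\|_\infty\le\mu$.

\begin{definition}\label{def:proc}
A \emph{Lasso procedure} makes a sequence of requests. Using its own randomness and the earlier answers, it picks one data matrix and computes from it, in any way, a response $r\in\RR^n$. This response is regressed on the other matrix with penalty $\mu=9(\log p)^{1/2}\|r\|_2$. If the fit is zero, the procedure learns only that fact. Otherwise it receives all the data. Its estimate $\hat b$ may depend on $X$, its randomness and the answers.
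\end{definition}

The class contains E-CCA after any reduction of $Y$ by principal components, as well as alternating Lasso from random or unsupervised starts, provided their penalties are at least $\mu$. Up to a negligible event it also contains the method of Theorem \ref{thm:random}. Indeed, a corrected Lasso returns zero if the requests for its batches $0$ and $1$, padded with zeros, both give zero.

\begin{theorem}\label{thm:lower}
Let $\Sigma_{xx}=I_p$, $\Sigma_{yy}=I_d$ and $\Sigma_{xy}=\lambda ba^\top$, with $\lambda<1$, $s\le d$ and $N\ge\log p$. Draw $a$ and $b$ independently and uniformly among the vectors with $s$ nonzero entries equal to $\pm s^{-1/2}$. Every Lasso procedure with at most $m$ requests and $\|\hat b\|_2\le1$ satisfies
\[
\E(\hat b^\top b)^2\le C\Big(\frac1p+\frac{mn\lambda^2}{sd\log p}\Big).
\]
\end{theorem}

Finally, we return to the unbalanced setting of \cite{wz,dt}, where $A$ is not sparse.

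\begin{theorem}\label{thm:unbal}
Suppose Assumptions \ref{as:cov}, \ref{as:gap} and \ref{as:sparse}(a) hold and
\begin{equation}\label{eq:size2}
n\lambda^2\ge C\big\{s\sqrt{d\log p}+s\log p+d\log^2(ed)\big\}.
\end{equation}
With probability at least $1-C/p$, the one-sided version with the supervised list satisfies
\[
\|\hat B\hat A^\top-BA^\top\|_F^2\le C\,\frac{s\log p+d}{n\lambda^2},
\]
and every unit vector in the column space of $\hat B$ is within $C\epsilon$ of $\cB$. It uses $\tO(d)$ Lasso regressions and $\tO(npd+n^3)$ operations.
\end{theorem}

For $s\le p^{1-c}$ this is the rate \eqref{eq:minimax} with $t=d$. For comparison, let $\lambda$ be constant and let $y$ depend on only $s$ coordinates of $x$. The squared error bounds of \cite{wz} and \cite{dt} are then $d(d+s)\log p/n$ and $s(d+\log p)/n$, and neither is informative for $n<sd$.

\section{Conclusions and discussion}\label{sec:disc}

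In the model considered here, the regression approach to sparse CCA extends to the balanced case with no loss in the rate. The number of regressions falls as the sample grows: up to logarithms it is $1+sd/(n\lambda^2)$. Among Lasso procedures, principal components cannot improve on this in the worst case, and sparse random projections attain it.

The results have several limits. The number of pairs is fixed, the tuning uses $s$, $\lambda$, $M$ and $\gamma$, and the analysis relies on sample splitting. We have not optimized constants or run numerical studies, and the bounds with $\omega=2.38$ are of theoretical interest only. Theorem \ref{thm:lower} concerns a class of procedures and is not a general lower bound on running time; the screened list lies outside that class. We also prove no computational lower bound matching \eqref{eq:size2}.

Two questions remain open. One is whether the factor $r_*$ can be removed from Theorem \ref{thm:screen}. The other is whether nearly linear time is possible for every $n=p^c$. Already for $s=1$, this would solve the Gaussian light bulb problem in almost linear time.

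\section{Proofs of the main results}\label{sec:proofs}

We begin with three lemmas. Lemma \ref{lem:conc} collects standard Gaussian bounds, Lemma \ref{lem:lasso} describes the corrected Lasso, and Lemma \ref{lem:sketch} describes the sketch. They are always applied conditionally on the past. At most $Cp^5$ events of high probability are used, so all of them hold together with probability at least $1-C/p$. The sample size conditions let us take $\epsilon$, and hence $J^2\epsilon$, below any given constant.

\begin{lemma}\label{lem:conc}
Under Assumption \ref{as:cov}, let $\Sigma$ be the covariance matrix of $(x,y)$ and $\hat\Sigma$ its estimate from $n'\ge C\log p$ observations. Each of the following holds with high probability.
\begin{enumerate}
\item[\rm(i)] On a fixed subspace of dimension $L\le n'$, the bilinear form $\hat\Sigma-\Sigma$ has spectral norm at most $C\{(L+\log p)/n'\}^{1/2}$.
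\item[\rm(ii)] If $L\log p\le n'$, all principal submatrices of $\hat\Sigma-\Sigma$ of order at most $L$ have norm at most $C(L\log p/n')^{1/2}$.
\item[\rm(iii)] Regress a fixed linear combination of $(x,y)$ of bounded variance on at most $cn'$ fixed coordinates of $x$, or of $y$. Given the regressors, the least squares error is centered Gaussian with covariance at most $(C/n')I$.
\end{enumerate}
\end{lemma}

\begin{proof}
On a fixed subspace, the norm is at most $C\{(L+t)/n'\}^{1/2}$ with probability $1-2e^{-t}$ when $L+t\le Cn'$ \cite[Theorem 4.6.1]{versh}. This gives (i), and a union bound gives (ii). For (iii), the regression noise is Gaussian and independent of the regressors, whose sample covariance matrix is bounded below by (i).
\end{proof}

\begin{lemma}\label{lem:lasso}
Suppose Assumptions \ref{as:cov}, \ref{as:gap} and \ref{as:sparse}(a) hold, $N\ge Cs\log p$, and the block has weight $\iota\le J$. Let $v,\bar v$ be fixed vectors of Euclidean norm at most $3M^2$ with $\|\Sigma_{xy}(v-\bar v)\|_\infty\le\tau/4$. With high probability,
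\begin{equation}\label{eq:reg}
\|P\hat R_x(v)-R_xP\bar v\|\le C\iota\epsilon,\qquad
\|Q\hat R_x(v)\|\le(1-\gamma/2)\|Q\bar v\|+C\iota\epsilon .
\end{equation}
This remains true if \eqref{eq:lasso} is solved by $O(\log p)$ proximal gradient steps. Under Assumption \ref{as:sparse}(b), the same holds with $x$ and $y$ exchanged.
\end{lemma}

\begin{proof}
Write $\Gamma=\Sigma_{xx}$, $\hat\Gamma=\hat\Sigma^{(0)}_{xx}$, $f=\Sigma_{xy}\bar v$ and $\hat f=\hat\Sigma^{(0)}_{xy}v$. The vector $z^\circ=\lambda R_xP\bar v$ lies in $\cB$, so it is $s$-sparse. Also $f=\Gamma z^\circ+\lambda\Gamma R_xQ\bar v$ and $\tau\sqrt s\asymp\lambda\iota\epsilon$.

Let $\kappa\le1/(2M)$ be a small constant, fixed in Step 4. By Lemma \ref{lem:conc}(ii), there is $L=\lfloor c_\kappa n'/\log p\rfloor\ge s$ such that all principal submatrices of $\hat\Gamma-\Gamma$ of order at most $3L$ have norm at most $\kappa$. Choosing $C_\tau$ after $\kappa$ makes $L\tau^2$ as large a constant as we wish. By Lemma \ref{lem:conc}(i), it also gives
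\begin{equation}\label{eq:noise}
\|\hat f-f\|_\infty\le\tau/2,\qquad
\hat f=\hat\Gamma z^\circ+\lambda\Gamma R_xQ\bar v+e\quad\text{with }\|e\|_\infty\le\tau/2 .
\end{equation}

\emph{Step 1: sparsity and computation.} Linear convergence under restricted eigenvalue bounds is a known phenomenon \cite{anw}; we give the short argument needed here. Let $\eta=1/(2M)$, $z^{[0]}=0$ and $z^{[i+1]}=\cS_{\eta\tau}\{(I-\eta\hat\Gamma)z^{[i]}+\eta\hat f\}$. On any $3L$ coordinates, $I-\eta\hat\Gamma$ has norm at most $\varrho=1-1/(4M^2)$. We have $\|f\|_2\le3M^3$; put $C_1=3M^3\eta/(1-\varrho)$.

Suppose $z^{[i]}$ has fewer than $L$ nonzero entries and $\|z^{[i]}\|_2\le C_1$. Then $w=(I-\eta\hat\Gamma)z^{[i]}+\eta f$ has norm at most $C_1$ on every set of at most $L$ coordinates. By \eqref{eq:noise}, $|z^{[i+1]}_j|\le|w_j|1\{|w_j|>\eta\tau/2\}$. Since $L\eta^2\tau^2/4>C_1^2$, the iterate $z^{[i+1]}$ has the same two properties.

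Soft thresholding is coordinatewise nonexpansive. Working on the union of three successive supports, we see that the increments contract by the factor $\varrho$. The limit $z_0$ is a fixed point, so it solves \eqref{eq:lasso}. It is $L$-sparse and has norm at most $C_1$.

\emph{Step 2: the Lasso does not expand the dense part.} Put $h=z_0-z^\circ$. The optimality condition and \eqref{eq:noise} give
\begin{equation}\label{eq:kkt}
\hat\Gamma h=\lambda\Gamma R_xQ\bar v+e-\tau\xi,\qquad \xi\in\partial\|z_0\|_1 .
\end{equation}
Multiply by $h^\top$. The term $h_j(e_j-\tau\xi_j)$ is nonpositive off the support of $z^\circ$, and at most $3\tau|h_j|/2$ on it. Moreover, $h^\top\hat\Gamma h\ge(1-\kappa M)\|h\|^2$ and $\|R_xQ\bar v\|\le(1-\gamma)\|Q\bar v\|$. Therefore
\begin{equation}\label{eq:h}
\|h\|\le(1+2\kappa M)(1-\gamma)\lambda\|Q\bar v\|+C\tau\sqrt s\le C\lambda .
\end{equation}

\emph{Step 3: the correction.} By \eqref{eq:kkt}, the population residual is
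\[
f-\Gamma z_0=\tau\xi-e+(\hat\Gamma-\Gamma)h .
\]
The last term has norm at most $\kappa\|h\|_2$ on every set of at most $L$ coordinates. By Step 1, $\|h\|_2$ is bounded independently of $C_\tau$, so fewer than $L$ entries of that term exceed $\tau$ in absolute value. Batch $1$ estimates $f-\Gamma z_0$ within $\tau/2$ in each coordinate. Thresholding at $4\tau$ therefore gives
\[
\|r_1\|_2\le\kappa\|h\|_2,\qquad f-\Gamma z_0=r_1+e_1,\qquad\|e_1\|_\infty\le5\tau .
\]
For $l\ge2$, batch $l$ estimates $(I-\Gamma/M)r_{l-1}$ within $l\tau\|r_{l-1}\|_2$ in each coordinate. Each entry of $r_l$ is thus no larger in absolute value than the corresponding entry of $(I-\Gamma/M)r_{l-1}$. It follows that
\[
\|r_l\|_2\le(1-M^{-2})\|r_{l-1}\|_2,\qquad (I-\Gamma/M)r_{l-1}=r_l+e_l,\qquad\|e_l\|_\infty\le2l\tau\|r_{l-1}\|_2 .
\]
Put $z=\lambda\hat R_x(v)$. Summing these identities gives
\begin{equation}\label{eq:flat}
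f-\Gamma z=r_J+\sum_{l=1}^Je_l,\qquad \|r_J\|_2\le C\lambda\epsilon,\qquad\sum_{l=1}^J\|e_l\|_\infty\le C\tau .
\end{equation}

\emph{Step 4: conclusion.} A unit vector $b\in\cB$ has $\|b\|_1\le(Ms)^{1/2}$. By \eqref{eq:flat},
\[
|\langle b,\lambda R_x\bar v-z\rangle|=|b^\top(f-\Gamma z)|\le C\lambda\iota\epsilon,
\]
which is the first bound in \eqref{eq:reg}. Also $\|Qz\|\le\|z-z^\circ\|\le(1+M^2\kappa)\|h\|$. Choose $\kappa$ so that $(1+M^2\kappa)(1+2\kappa M)(1-\gamma)\le1-\gamma/2$. The second bound then follows from \eqref{eq:h}.

After $O(\log p)$ steps, the $L$-sparse iterate of Step 1 is within $\tau/(2M)$ of $z_0$. Using it in place of $z_0$ adds $O(\tau)$ to \eqref{eq:h} and at most $\tau$ to each coordinate of \eqref{eq:kkt}. The threshold $4\tau$ leaves room for this.
\end{proof}

\begin{lemma}\label{lem:sketch}
Fix $f\in\RR^q$ and a set $T$ of at most $s$ coordinates. With high probability, some $w\in\cW(q,g)$ satisfies $|w^\top f|\ge\|f_T\|_2/(g\ell)^{1/2}$. The sketch has $O(q\log p)$ nonzero entries in total, and each draw satisfies $\E ww^\top=I/q$ before discarding.
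\end{lemma}

\begin{proof}
Let $f_{(1)},f_{(2)},\dots$ be the entries of $f$ in decreasing order of absolute value. Since $\|f_T\|_2^2\le\sum_\sigma\sigma f_{(\sigma)}^2$, some level $\sigma$ has $f_{(\sigma)}^2\ge\|f_T\|_2^2/(\sigma\ell)$. The support of a draw at that level meets the $\sigma$ largest coordinates with probability at least $1-e^{-g/q}\ge g/(2q)$.

Condition on the first such coordinate $j$. Then $\E\|w\|_2^2\le1+\sigma/g\le2$, so the draw is retained with probability at least $1/2$. Given the support and the other signs, one of the two signs of $w_j$ yields $|w^\top f|\ge(\sigma/g)^{1/2}|f_j|$. Each draw thus succeeds with probability at least $g/(8q)$, which proves the first claim. A retained vector has at most $4g/\sigma$ nonzero entries, and the second moment is immediate.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Put $G=R_xR_y$. On $\cB$ it is self-adjoint with eigenvalues in $[1,M^2]$. For $\|u\|_2=1$ and blocks of weight $\iota$, we claim that $z=\hat R_x(\hat R_y(u))$ satisfies
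\begin{equation}\label{eq:cycle}
\|Pz-GPu\|\le C\iota\epsilon,\qquad\|Qz\|\le(1-\gamma/2)\|Qu\|+C\iota\epsilon .
\end{equation}
In the two-sided version, apply Lemma \ref{lem:lasso} twice with $\bar v=v$; the first application gives $\|\hat R_y(u)\|_2\le3M^2$. In the one-sided version, put $v=\hat R_y(u)$ and $\bar v=R_yu$. Lemma \ref{lem:conc}(iii) and $\|\Sigma_{xy}\|_2\le M^2\lambda$ give
\[
\|v-\bar v\|_2\le C\iota\{(d+\log p)/N\}^{1/2}\le1,\qquad\|\Sigma_{xy}(v-\bar v)\|_\infty\le\tau/4 .
\]
Here we used $N\ge Cd\log^2(ed)$ and $J\le C\log N$. Lemma \ref{lem:lasso} again yields \eqref{eq:cycle}.

\emph{The recursion.} We show by induction on $k$ that every unit vector of $\cU$ is within $C\epsilon$ of $\cB$. Suppose this holds at the start of round $k$. Let $P''$ be the projection onto $P\cU$, and $P'=P-P''\ne0$. For $u=(I-\hat\Pi)z$, we have
\begin{equation}\label{eq:defl}
P'u=P'z,\qquad\|Qu\|\le\|Qz\|+C\epsilon\|z\|,\qquad\|P''u\|\le C\iota\epsilon\|u\| .
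\end{equation}
The identity holds because $P'$ annihilates $\cU$. For the inequalities, Lemma \ref{lem:conc}(i) on the span of $\cU$ and $z$ gives $\|\hat\Pi z\|\le2\|z\|$, and $|\langle w,u\rangle|\le C\iota\epsilon\|u\|$ for all unit $w\in\cU$. Now use the induction hypothesis.

For a run $u_0,u_1,\dots$, put $\alpha_i=\|P'u_i\|$ and $\beta_i=\|Qu_i\|$. Then $\beta_0\le C$ and $\|u_i\|\le2(\alpha_i+\beta_i)$. Cycle $i$ has weight $\iota_i=\min(i,2J+1-i)$, and consecutive weights differ by at most a factor two. Let $\theta=\gamma/8$. Since $\|P'GP'u\|\ge\|P'u\|$, the bounds \eqref{eq:cycle} and \eqref{eq:defl} imply
\begin{equation}\label{eq:rec}
\begin{aligned}
\alpha_i&\ge\alpha_{i-1}-\delta_i(\alpha_{i-1}+\beta_{i-1}),\\
\beta_i&\le(1-4\theta)\beta_{i-1}+\delta_i(\alpha_{i-1}+\beta_{i-1}),
\end{aligned}
\qquad\delta_i=C\iota_i\epsilon\le\theta/2 .
\end{equation}

\emph{Selecting a run.} Call $u_i$ \emph{aligned} if $\alpha_i\ge\beta_i$. If $u_{i-1}$ is aligned, then $\alpha_i\ge(1-\theta)\alpha_{i-1}$ and $u_i$ is aligned too. Otherwise $\beta_i\le(1-3\theta)\beta_{i-1}$. A run that is not aligned at time $i$ therefore has $\|u_i\|\le C(1-3\theta)^i$.

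Fix a unit vector $b$ in the range of $P'$; it is determined before the list is drawn. By Lemma \ref{lem:lasso}, the run started from a seed for $b$ has
\[
\alpha_0\ge|b^\top\Sigma_{xy}v|/\lambda-C\epsilon\ge C_*\epsilon/2 .
\]
We claim that $\alpha_i\ge(1-\theta)^i\alpha_0$ for $i\le J$ along this run. The induction step is clear if $u_{i-1}$ is aligned. If it is not, the loss in \eqref{eq:rec} is at most
\[
2\delta_i\beta_{i-1}\le C\epsilon\,i(1-3\theta)^{i-1}\le\theta(1-\theta)^{i-1}\alpha_0,
\]
provided $C_*$ is large. This proves the claim.

By the choice of $J$, the quantity $(1-3\theta)^J$ is an arbitrarily small multiple of $\epsilon(1-\theta)^J$. So the run of largest norm at time $J$ is aligned and nonzero.

\emph{Refinement.} For $i>J$, \eqref{eq:rec} gives $\beta_i/\alpha_i\le(1-3\theta)\beta_{i-1}/\alpha_{i-1}+3\delta_i$. Hence
\[
\beta_{2J}/\alpha_{2J}\le(1-3\theta)^J+C\epsilon\sum_{j\ge1}j(1-3\theta)^{j-1}\le C\epsilon .
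\]
Thus $u^{(k)}$ is within $C\epsilon$ of $\cB$. Its inner products with unit vectors of $\cU$ are $O(\epsilon)$, so the hypothesis holds for the enlarged space. The constants change only $K$ times and do not depend on $C_*$.

\emph{The final eigenproblem.} By Lemma \ref{lem:lasso} or Lemma \ref{lem:conc}(iii), $v^{(k)}=R_yPu^{(k)}+O(\bar\epsilon)$. The vectors $R_yPu^{(k)}$ form a well-conditioned basis of $\cA$. The two spaces used in Step 5 therefore have orthonormal bases $B+O(\epsilon)$ and $A+O(\bar\epsilon)$.

In these bases, the sample covariance matrices are $I+O(\epsilon)$. The sample cross-covariance matrix divided by $\lambda$ is ${\rm diag}(\rho_k/\lambda)+O(\bar\epsilon)$, and this remains so after whitening. The orthogonal polar factor is Lipschitz near matrices with singular values in $[1,M]$, so here it equals $I+O(\bar\epsilon)$. It follows that $\hat B\hat A^\top=BA^\top+O(\bar\epsilon)$. The claim for an isolated $\rho_k$ follows from the perturbation bound for singular vectors of this $K\times K$ matrix.
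\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Fix a unit $b\in\cB$. Put $f=\Sigma_{yx}b$, and let $T$ be the row support of $A$. The vector $a=R_yb/\|R_yb\|$ is supported on $T$, with $a^\top f\ge\lambda$ and $\|a\|_2\le M^{1/2}$. Hence $\|f_T\|_2\ge\lambda M^{-1/2}$. Condition \eqref{eq:size} ensures $g\ge s$, so Lemma \ref{lem:sketch} provides $w$ with
\begin{equation}\label{eq:seed}
\|w\|_2\le2,\qquad|b^\top\Sigma_{xy}w|\ge\lambda(Mg\ell)^{-1/2}.
\end{equation}
Since $g\le cN/(s\ell\log p)$, the vector $w/\|w\|_2$ is a seed, and Proposition \ref{prop} gives \eqref{eq:rate}.

The list has $O(\ell(d/g)\log p)=\tO(m)$ entries, and each run has $O(\log p)$ cycles. A corrected Lasso needs $O(\log p)$ products of a vector with a data matrix or its transpose. Stacking the runs turns these into matrix products of cost $\tO(\MM(p,n,m))$. The other steps cost no more.
\end{proof}

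\begin{proof}[Proof of Theorem \ref{thm:screen}]
By \eqref{eq:size}, $s\le g_0\le cN/(s\ell\log p)$. So the sketch of $y$ contains a $w$ that satisfies \eqref{eq:seed} with $g=\min(d,g_0)$ and gives a seed. If $g_0>d$, the list has $\tO(1)$ entries and we are done.

Otherwise, the Euclidean norm of $\Sigma_{xy}w$ on the row support of $B$ is at least $\lambda/\{M(g_0\ell)^{1/2}\}$. Lemma \ref{lem:sketch}, applied to the independent sketch of $x$, provides $w'$ with
\[
|w'^\top\Sigma_{xy}w|\ge\lambda/(Mg_0\ell)\ge3\tau_0,
\]
if the constant in $g_0$ is small. By Lemma \ref{lem:conc}(i), all sketched covariances are estimated within $\tau_0$. Thus the seed is kept, and Proposition \ref{prop} gives \eqref{eq:rate}.

On the same event, each kept vector belongs to a pair with $|w'^\top\Sigma_{xy}w|\ge\tau_0$. For independent draws,
\[
\E(w'^\top\Sigma_{xy}w)^2=\|\Sigma_{xy}\|_F^2/(pd)\le M^2r_*\lambda^2/(pd).
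\]
There are at most $Cpd\ell^2\log^2p/g_0^2$ pairs. By Markov's inequality, the expected number that reach $\tau_0$ is at most $Cr_*\ell^4\log^2p$. The exceptional event adds $O(1)$ to the expected length of the list.

Each run costs $\tO(np)$. The sketches can be generated in time $\tO(p)$ by drawing the gaps between nonzero entries, and applied to the data in time $\tO(np)$. Multiplying the reduced matrices accounts for the remaining term.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Put $q=\lceil p/\sqrt n\rceil$. If $q\ge n$, then $\MM(q,n,q)=O(p^2n^{-0.62})$. If $q<n$, then $q=O(p^{2/3})$ and $\MM(q,n,q)=nq^{1.38}=O(np)$. This proves (i). For (ii), condition \eqref{eq:size} gives $m=O(q)$, and $\MM(p,n,q)\le pqn^{0.38}+pnq^{0.38}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume $m\le p^2$, since otherwise the bound is trivial. Fix the randomness of the procedure. Consider the responses it would use, and the estimate $\hat b_0$ it would return, if all fits were zero. Each is a function of one data matrix, and each data matrix by itself is independent of $(a,b)$. In particular, $\E(\hat b_0^\top b)^2\le1/p$. It remains to bound the probability that one of these responses gives a nonzero fit.

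Let $L=\lceil n/\log p\rceil$. A standard Gaussian $n\times L$ matrix has norm above $\sqrt n+\sqrt L+t$ with probability at most $e^{-t^2/2}$ \cite[Theorem II.13]{ds}. Take $t^2=6n$ and note that $p^L\le e^{2n}$. Except with probability $2/p$, all submatrices of $X$ and of $Y$ with at most $L$ columns have norm at most $4.5\sqrt n$.

Let $r$ be a response computed from $Y$, scaled so that $\|r\|_2=1$. Write $Y^\top r=f+e$, where $f$ keeps the $\min(L,d)$ entries of largest absolute value. On the event above, $\|f\|_2\le4.5\sqrt n$ and $\|e\|_\infty\le4.5(\log p)^{1/2}$. Given $(Y,a,b)$,
\[
X^\top r\sim N\big(\lambda\{a^\top(f+e)\}b,\ I-\lambda^2bb^\top\big).
\]
We bound the three contributions to $\|X^\top r\|_\infty$.
\begin{itemize}
\item The centered part exceeds $3(\log p)^{1/2}$ with probability at most $2p^{-3.5}$.
\item The part due to $e$ is at most $\|e\|_\infty\|a\|_1\|b\|_\infty\le4.5(\log p)^{1/2}$.
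\item The part due to $f$ is $\lambda|a^\top f|/\sqrt s$. Since $\E\{(a^\top f)^2\mid Y\}=\|f\|_2^2/d$, it exceeds $(\log p)^{1/2}$ with probability at most $CN/(sd\log p)$.
\end{itemize}
Outside these events $\|X^\top r\|_\infty<9(\log p)^{1/2}$, and the fit is zero. Responses computed from $X$ are treated in the same way, using $p\ge d$. A union bound over the $m$ requests completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unbal}]
Fix a unit $b\in\cB$. Put $a=R_yb$, $f=\Sigma_{yy}a$ and $\beta=R_xa$. These vectors have bounded norms, $\|\beta\|\ge\|a\|\ge1$, and $\E(a^\top y\mid x)=\lambda\beta^\top x$. The support $T$ of $\beta$ has at most $s$ elements. By Proposition \ref{prop}, it suffices to find a listed $v\ne0$ with $|f^\top v|\ge C_*\epsilon\|v\|_2$.

For the current set $S$, let
\[
\Gamma_S={\rm Cov}(x\mid x_S),\qquad\phi=\Gamma_S\beta,\qquad\Delta(S)=\beta^\top\Gamma_S\beta\le M^4 .
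\]
The vector $\phi$ vanishes on $S$. Adding a set $S'$ to $S$ lowers $\Delta$ by at least $\|\phi_{S'}\|_2^2/M$. We first fix a small constant $\kappa$, then $c_0$ and $H$, and then the constant in $\lfloor cN\rfloor$.

\emph{Case 1: the final set has $\Delta(S)<\kappa$.} Put $F=\lambda^{-2}\Sigma_{yS}\Sigma_{SS}^{-1}\Sigma_{Sy}$. Then
\[
a^\top Fa=\|\beta\|^2-\Delta(S)\ge(1-\kappa)\|a\|^2 .
\]
Removing predictors cannot increase canonical correlations. So the eigenvalues of $F$ relative to $\Sigma_{yy}$ are at most $M^2$, and all but $K$ of them are at most $(1-\gamma)^2$.

Since $|S|+d+\log p$ is a small multiple of $N$, Lemma \ref{lem:conc}(i) shows that $F$ and $\Sigma_{yy}$ are estimated within $\kappa$ in spectral norm. Expand $a$ in the sample canonical vectors, and let $t$ be the fraction of its sample variance carried by the first $K$. Then
\[
1-C\kappa\le(M^2+1)t+(1-\gamma)^2+C\kappa .
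\]
For small $\kappa$, this gives $t\ge\gamma/\{2(M^2+1)\}$. One of these $K$ vectors therefore satisfies $|f^\top v|\ge c\|v\|_2$, and is a seed after normalization.

\emph{Case 2: $\Delta(S)\ge\kappa$ at all stages.} Since $\Delta(S)=\beta^\top\phi$, we always have $\|\phi_T\|_2^2\ge4c_1$ for a constant $c_1>0$. If $H>M^5/c_1$, then at some stage the added set $S'$ has $\|\phi_{S'}\|_2^2\le c_1$. At that stage, the set $T'=\{j\in T\setminus S':\phi_j^2\ge c_1/s\}$ satisfies
\begin{equation}\label{eq:mass}
\|\phi_{T'}\|_2^2\ge2c_1 .
\end{equation}
We show that every $j\in T'$ gives a seed and that some $j\in T'$ is sampled.

The population version of $v_j$ is the $j$th column $\vartheta_j$ of $\lambda\Sigma_{yy}^{-1}R_x^\top\Gamma_S$. This matrix has $d$ rows and spectral norm at most $C\lambda$. Thus
\begin{equation}\label{eq:theta}
f^\top\vartheta_j=\lambda\phi_j,\qquad\sum_j\|\vartheta_j\|_2^2\le Cd\lambda^2 .
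\end{equation}
The error $\xi_j=v_j-\vartheta_j$ is the sum of a bounded linear image of the first least squares error and the second least squares error. By Lemma \ref{lem:conc}(iii), both terms are conditionally Gaussian vectors in $\RR^d$ with covariance at most $(C/n)I$. Hence, with high probability at every stage, for all $j$ and each fixed $w$,
\begin{equation}\label{eq:xi}
|w^\top\xi_j|\le C\|w\|_2(\log p/n)^{1/2},\qquad\|\xi_j\|_2^2\le C(d+\log p)/n .
\end{equation}

By \eqref{eq:theta}, one of the $\lfloor cN\rfloor$ indices in $S'$ has $\|\vartheta_j\|_2^2\le Cd/n$. As $S'$ collects the largest $\|v_j\|_2$, every remaining index has $\|v_j\|_2^2\le C(d+\log p)/n$. For $j\in T'$, \eqref{eq:theta} and \eqref{eq:xi} also give $|f^\top v_j|\ge c\lambda/\sqrt s$. By \eqref{eq:size2},
\[
\frac{|f^\top v_j|}{\|v_j\|_2}\ge c\Big\{\frac{N}{s(d+\log p)}\Big\}^{1/2}\ge C_*\epsilon\qquad(j\in T').
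\]

Next choose the constant $c_0$ so that $c_0\le c_1/\|f\|_2^2$ for every $b$. Apply \eqref{eq:xi} to both copies, conditioning on the first when treating the second. With \eqref{eq:size2}, this gives
\[
\big|v_j^\top v_j'-\|\vartheta_j\|_2^2\big|\le C\|\vartheta_j\|_2\Big(\frac{\log p}n\Big)^{1/2}+\frac{C\{(d+\log p)\log p\}^{1/2}}n\le\frac{\|\vartheta_j\|_2^2}4+\frac{c_0\lambda^2}{4s}.
\]
It follows that $\pi_j\le\frac52\|\vartheta_j\|_2^2$ for all $j$. For $j\in T'$, we have $\|\vartheta_j\|_2^2\ge c_0\lambda^2/s$, so $\pi_j\ge\frac12\|\vartheta_j\|_2^2\ge c\lambda^2\phi_j^2$. By \eqref{eq:mass} and \eqref{eq:theta}, each draw falls in $T'$ with probability at least $c/d$. The list thus contains a seed with high probability.

Finally, the list has $O(d\log p)$ entries, and each run costs $\tO(np)$. The matrix with columns $v_j$ is a difference of matrix products whose leftmost factors have $d$ rows. Evaluating them from the left costs $O(npd+n^3)$, including the inversions.
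\end{proof}

\end{document}
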